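\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\begin{frontmatter}

\title{Time--Space Bounds for Read-Once Decompression\\ from a Card Trick}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how close to the $k$th-order empirical entropy we can compress strings over a fixed alphabet when time and memory are limited.  The format is arbitrary; we assume that the decoder reads the encoding once but may look back at its own output, and that the encoder has at least the decoder's resources.  If there are $n^\alpha$ possible contexts, and memory multiplied by time per character is $n^\beta$ for the decoder and $n^\gamma$ for the encoder, with $\beta \leq \alpha < \gamma \leq 1$, then the least $\lambda$ for which $\lambda n H_k (s) + o (n)$ expected bits suffice is $(\gamma - \beta) / (\gamma - \alpha)$.  For $\log \log n \ll k \ll \log n$, LZ77 with bit-optimal parsing has the least worst-case redundancy, including the leading constant, of all such schemes whose decoders use polylogarithmic memory and time per character.
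\end{abstract}

\end{frontmatter}

In a trick analysed by Gagie~\cite{Gag10}, a magician is told the colours of a few consecutive cards from a shuffled deck, looks through the deck and names the cards.  The trick usually works because tuples of logarithmic length seldom repeat in a random string.  Having found the tuple, the magician can also predict what follows it, and this is the kind of prediction that empirical entropy measures.  For a string $s$ of length $n$ over an alphabet of size $\sigma$, the $k$th-order empirical entropy~\cite{Man01} is given by
\begin{equation} \label{eq:Hk}
n H_k (s) = \min_P \sum_{i > k} \log \frac{1}{P (s_i \mid s_{i - k} \cdots s_{i - 1})}\,,
\end{equation}
where $P$ ranges over conditional distributions and logarithms are binary.  The minimum is attained by the frequencies observed in $s$.  This definition charges nothing for knowing the deck, so for large $k$ it promises too much.

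\begin{theorem}[Gagie, 2006~\cite{Gag06}] \label{thm:old}
Once $k \geq \log_\sigma n$, no coefficient $\lambda$ makes $\lambda n H_k (s) + o (n \log \sigma)$ bits enough for all $\sigma$-ary strings of length $n$.
\end{theorem}

From now on $\sigma \geq 2$ is a constant and $1 \leq k \leq \log_\sigma n$.  When $k = \alpha \log_\sigma n$ for a constant $\alpha < 1$, it is known that $n H_k (s) + o (n)$ bits are enough (see, e.g.,~\cite{GGV08}), but the decoders involved hold a large model in memory.  Gagie and Manzini~\cite{GM07} showed that roughly $\sigma^k$ bits of memory are necessary for one-pass algorithms, and Gagie~\cite{Gag09} gave related bounds for several passes over one read/write stream.  Those arguments do not apply to a decoder that can look back at arbitrary parts of its output, as the decoder of LZ77~\cite{ZL77} does.  That decoder needs only $O (\log n)$ bits of working memory, but the usual bound on its redundancy, i.e., on the excess of the encoding's length over $n H_k (s)$, is as large as $O (n (k + \log \log n) / \log n)$~\cite{KM99}.  Ga\'nczorz~\cite{Gan19} proved that a wide class of parsing-based compressors really have redundancy $\Omega (n k \log \sigma / \log_\sigma n)$, and need a coefficient of at least $1 / (1 - \alpha)$ when $k = \alpha \log_\sigma n$.  His bounds depend on the form of the encoding, so they leave open whether some other format is as cheap to decode as LZ77 and compresses as well as context modelling.

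We can put this question as another version of the trick.  A magician who has memorized the deck need not look through it, and a magician with plenty of time need not memorize it.  A magician with neither memory nor time can still succeed if an accomplice signals where to look, as the encoder does in LZ77.  How much must the accomplice signal, if the two may agree on any code they like?

To be precise, a \emph{codec} is a pair of machines.  The encoder has read-only random access to $s$ and appends bits to a write-only, self-delimiting encoding $C (s)$.  The decoder reads $C (s)$ once, from left to right, and writes $s$ from left to right, with read-only random access to the characters it has already written.  A \emph{probe} is a read of one character of $s$.  The encoder has $M_e$ bits of memory, counting all of its state, and makes at most $t_e n$ probes; the decoder has $M_d$ bits and makes at most $t_d n$ probes.  These four parameters are positive integers, and \emph{we assume throughout that $t_e \geq t_d$ and $M_e \geq M_d$}.  Codecs may be randomized but must always be lossless.  Our lower bound allows nonuniform machines, shared randomness and free computation between probes; our upper bounds count all of the decoder's computation as time and, when the encoder is restricted, all of the encoder's.  Let
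\[u = t_d M_d\,, \quad w = \min (n, t_e M_e)\,, \quad
G = \log \frac{\sigma^k}{u}\,, \quad A = \max \left( 0, \log \frac{w}{\sigma^k} \right).\]
An unrestricted encoder corresponds to $w = n$.

We show that when $u \leq \sigma^k < w$ are fixed powers of $n$, and polylogarithmic factors in the resources are ignored, the best coefficient in a bound of the form $\lambda n H_k (s) + o (n)$ is
\[\lambda = \frac{\log (w / u)}{\log (w / \sigma^k)}\]
(Theorem~\ref{thm:tight}).  For a polylogarithmic decoder and an unrestricted encoder this is Ga\'nczorz's $1 / (1 - \alpha)$, which therefore holds whatever the format.  If $w \leq \sigma^k$ and $u$ is polynomially smaller than $\sigma^k$, then no constant coefficient is possible, so the threshold in Theorem~\ref{thm:old} drops from $\log_\sigma n$ to $\log_\sigma w$.  For $\log \log n \ll k \ll \log n$ we find the least worst-case redundancy possible with a polylogarithmic decoder, which is $(1 / 4 + o (1))\, n k \log \sigma / \log_\sigma n$, and show that bit-optimal LZ77 achieves it (Theorem~\ref{thm:lz}).  We are not aware of earlier redundancy lower bounds that trade time against memory for arbitrary formats with random access to the text.

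We begin with the lower bound.  The hard strings come from a random deterministic source to which we add some noise.  A decoder that has probed little of such a string knows the source's behaviour in few contexts.  We will show that it pays for every context it has not seen, that it pays about $G$ bits for every useful place it looks at, and that each such place is useful for only about $A$ bits of the noise.

Fix a constant $h$ with $0 < h < 1$, suppose $G = \omega (\log \log n)$, and let
\begin{gather*}
b = \left\lceil \sqrt{G \log \log n} \right\rceil, \quad v = \sigma^b, \quad d = \lfloor v^h \rfloor, \quad m = \lfloor k / b \rfloor - 3\,,\\
B = \lceil \log^3 n \rceil, \quad M = M_d\,, \quad \varepsilon = 1 / \log^2 n\,.
\end{gather*}
Then $b = \omega (\log \log n)$, $b = o (G)$, $m \rightarrow \infty$ and $m / B \leq \varepsilon$.  A \emph{card} is a block of $b$ characters, which we identify with an element of $\mathbb{Z}_v$.  A \emph{hand} is a sequence of cards $y_{-m}, \ldots, y_B$, and its \emph{positions} are $1, \ldots, B$.  The \emph{key} of position $i$ is $(y_{i - m}, \ldots, y_{i - 1})$, and its \emph{stem} is the key without its last card.  Choose $g : \mathbb{Z}_v^m \rightarrow \mathbb{Z}_v$ uniformly at random.  To deal a hand, choose $y_{-m}, \ldots, y_0$ uniformly and set
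\begin{equation} \label{eq:rule}
y_i = y_{i - m - 1} + g (y_{i - m}, \ldots, y_{i - 1}) + e_i \qquad (1 \leq i \leq B)\,,
\end{equation}
where the $e_i$ are independent and uniform on $\{0, \ldots, d - 1\}$.  Call a hand, or a sequence of hands, \emph{valid} if it can be dealt in this way.

A \emph{stage} is a sequence of $M$ hands.  It has $L = M B$ positions and $\ell = M (B + m + 1) b$ characters, and for every $g$ there are $N = (v^{m + 1} d^B)^M$ valid stages, all equally likely to be dealt.  The string $s$ consists of $\lfloor n / \ell \rfloor$ stages, whose hands are dealt independently using the same $g$, padded to length $n$ with a fixed character.  Since $M \leq 2^{-G} n$, we have $\ell = O (\varepsilon n)$.

We need two facts about hands.  First, for fixed $g$ and $e_i$, rule~\eqref{eq:rule} maps each window of $m + 1$ cards bijectively to the next.  Hence,
\begin{equation} \label{eq:uniform}
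\mbox{given $g$, any $m + 1$ consecutive cards of a hand are uniform.}
\end{equation}
Second, when we average over $g$, any particular hand with distinct keys is dealt with probability $(d / v)^B v^{-m - 1} d^{-B} = v^{-(B + m + 1)}$, just as if its characters were uniformly random.  Call a hand \emph{plain} if no substring of $(m - 1) b$ characters occurs in it twice.  Plain hands have distinct keys and distinct stems.  As in~\cite{Gag10}, two such substrings of a uniformly random string match with probability $v^{1 - m}$ whether or not they overlap, so a dealt hand fails to be plain with probability at most $2 B^2 b^2 v^{1 - m}$.

Call a position in a stage \emph{repeated} if another position in that stage has the same stem, and let $R$ be the number of repeated positions.  By the two facts, and because $v^{m - 1} \geq \sigma^{k - 5 b}$,
\begin{equation} \label{eq:repeat}
\E [R] / L \leq (2 B^2 b^2 + M B)\, v^{1 - m} \leq 2^{-G + O (b)} = O (\varepsilon)\,.
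\end{equation}

\begin{lemma} \label{lem:entropy}
$\E [H_k (s)] \leq h \log \sigma + O (\varepsilon \log \log n)$.
\end{lemma}

\begin{proof}
We use~\eqref{eq:Hk} with a predictor that knows $g$.  It guesses that it has seen $\phi$ characters of the current card, where $\phi \in \{0, \ldots, b - 1\}$ is least such that the $(m + 2) b$ characters before the last $\phi$, read as $m + 2$ cards, satisfy~\eqref{eq:rule} for some allowed noise value.  This needs fewer than $(m + 3) b \leq k$ characters of context.  It takes the distribution of the next character implied by its guess, or the uniform distribution if that is undefined, and mixes in the uniform distribution with weight $\varepsilon$.  Every character then costs $O (\log \log n)$ bits, and a card $y_i$ with $i \geq 3$ costs at most $\log d + O (\varepsilon b)$ bits if all $b$ guesses for it are right.

The windows examined for such a card all lie within its hand.  The correctly aligned one satisfies~\eqref{eq:rule}, and there are fewer than $2 b$ others.  Condition on the hand, and suppose it is plain.  The middle $m b$ characters of a misaligned window are not a key of the hand, so the value of $g$ there is still uniform, and the window satisfies~\eqref{eq:rule} with probability $d / v$.  Since $b d / v = O (\varepsilon)$, all the guesses for the card are right with probability $1 - O (\varepsilon)$.  The cards $y_i$ with $i < 3$ and the padding make up an $O (\varepsilon)$ fraction of $s$, and $\log d \leq h b \log \sigma$.
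\end{proof}

Let $x$ be any stage and $W$ any list of hands.  A position of $x$ is \emph{seen} if its key is a key of some hand in $W$, and \emph{unseen} otherwise.  Go through the positions of $x$ in order.  Whenever we reach a seen position whose key is not a key of any hand opened so far, \emph{open} the first hand in $W$ that has this key.  Let $U = U (x, W)$ be the number of unseen positions and $J = J (x, W)$ the number of hands opened.

Now fix a deterministic codec.  Following Borodin and Cook~\cite{BC82}, we will cut the computation into pieces and guess the contents of the memory at the start of each.  Consider the part of the decoder's run that starts when the previous stage is complete and ends when it has written a given stage $X$.  Let $c$ be the number of bits it reads during that part.  Call the stage \emph{exceptional} if $c > \ell \log \sigma$ or the decoder probes more than $q = \lceil t_d \ell / \varepsilon \rceil$ hands of earlier stages; the latter happens in only an $O (\varepsilon)$ fraction of the stages.  If the stage is exceptional, let $W$ be empty; otherwise, let $W$ list the hands of earlier stages that the decoder probes, in the order it first probes them.  In the statements of the next two lemmas, $U$ and $J$ refer to $(X, W)$, and expectations are over both $s$ and a uniformly chosen stage.  Let
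\[\eta = \frac{\log d}{\log v} = h - O (\varepsilon)\,, \qquad \Lambda = 30 q B^3\,, \qquad
G' = (m - 1) \log v - \log \Lambda\,.\]
Since $\log \Lambda = \log u + O (\log \log n)$, we have $G' = G - O (b) = (1 - o (1)) G$.

\begin{lemma} \label{lem:cost}
$\E [c] \geq L \log d + (1 - \eta) \max \left( \E [U] \log v,\ \E [J]\, G' \right) - O (\varepsilon \ell)$.
\end{lemma}

\begin{proof}
We first show that opened hands must overlap, and that this is unlikely.  Take any $x$ and $W$, and suppose a hand is opened at position $i$ of some hand of $x$.  If that hand of $x$ has an earlier seen position, and the nearest one is $i - j$ with $j < m$, then the two keys share $m - j$ cards.  The newly opened hand therefore has $m - j$ consecutive cards in common with a hand opened before it, and we say the opening has \emph{overlap} $m - j$.  All other openings have overlap 0.  Let $V = V (x, W)$ be the total overlap.  At most $M$ openings have no earlier seen position in their hand of $x$.  Each of the others has overlap at least $m - 1$ minus the number of unseen positions immediately before it, so
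\begin{equation} \label{eq:overlap}
V \geq (m - 1) (J - M) - U\,.
\end{equation}

Suppose $W$ is a prefix, possibly of random length, of a list of $q$ hands dealt independently given $g$.  A \emph{pattern} of size $J$ is a set of $J$ indices into that list, each of which may also be assigned a parent in the set, two offsets and a length less than $m$, such that the parent relation is acyclic.  The pattern \emph{holds} if each hand with a parent agrees with it, at those offsets, on that many cards.  Exposing parents before their children and using~\eqref{eq:uniform}, we see that a pattern of total length $V$ holds with probability $v^{-V}$.  For $J \geq 1$ there are at most
\[\binom{q}{J} \left( 1 + J (2 B)^2 m \right)^J \leq (5 e q B^3)^J \leq (\Lambda / 2)^J\]
patterns of size $J$.  Every $x$ gives a pattern of size $J (x, W)$ and total length $V (x, W)$ that holds, so
\begin{equation} \label{eq:forest}
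\E \left[ \max_x v^{V (x, W)} \Lambda^{-J (x, W)} \right] \leq \sum_{J \geq 0} 2^{-J} = 2\,.
\end{equation}

Now fix which stage $X$ is.  If it is not exceptional, let $Z$ consist of a 0, the decoder's memory at the start of the stage and the $c$ bits it reads.  Otherwise, let $Z$ consist of a 1 and $X$ written in $\lceil \ell \log \sigma \rceil$ bits.  Then $|Z| = O (n)$ always and, on average over the stages, $\E [|Z|] \leq \E [c] + O (\varepsilon \ell)$.

For each fixed binary string $z$ we define a stage $x_z$ and a list $W_z$.  If $z$ starts with a 1, then $x_z$ is the stage it spells and $W_z$ is empty.  If $z$ starts with a 0, we run the decoder with the memory and input bits given by $z$, taking the true prefix of $s$ before $X$ as its output so far.  Then $x_z$ consists of the next $\ell$ characters it writes and $W_z$ lists the hands of earlier stages it probes.  If this procedure does not produce a stage, or tries to probe more than $q$ of those hands, we say $z$ fails and count its terms below as 0.  The true description does not fail, and $(x_Z, W_Z) = (X, W)$.

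For fixed $z$, the location of each newly probed hand is determined by the hands probed before it.  This has two consequences.  First, $W_z$ is a prefix of a list of $q$ hands dealt independently given $g$, so~\eqref{eq:forest} applies.  Second, $W_z$ determines $x_z$ and whether $z$ fails, and the probability of any value of $W_z$ depends on $g$ only through its values at the keys of that list.  Given $W_z$, therefore, the other values of $g$ are independent and uniform.  There are at least $U - R$ distinct keys at unseen positions of $x_z$, so
\[\Pr [x_z \mbox{ is valid} \mid W_z] \leq (d / v)^{U (x_z, W_z) - R (x_z)}\,.\]

For $0 \leq \theta \leq 1$, let $\Phi_\theta (x, W) = (v / d)^{U - R} \left( v^V \Lambda^{-J} \right)^\theta$.  Given $g$ and the earlier stages, $X$ is uniform over the $N$ valid stages.  Summing over all $z$ up to the maximum length of $Z$, we obtain
\begin{align*}
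\E \left[ 2^{-|Z|} \Phi_\theta (X, W) \right]
& \leq \sum_z 2^{-|z|}\, \E \left[ \mathbf{1} \{X = x_z\}\, \Phi_\theta (x_z, W_z) \right]\\
& = \frac{1}{N} \sum_z 2^{-|z|}\, \E \left[ \mathbf{1} \{x_z \mbox{ is valid}\}\, \Phi_\theta (x_z, W_z) \right]\\
& \leq \frac{1}{N} \sum_z 2^{-|z|}\, 2^\theta = \frac{O (n)}{N}\,.
\end{align*}
By Jensen's inequality, $\E [|Z|] \geq L \log d + \E [\log \Phi_\theta (X, W)] - O (\log n)$.  Finally, $\log (v / d) = (1 - \eta) \log v$ and so, by~\eqref{eq:overlap},
\begin{align*}
\log \Phi_0 & = (1 - \eta) (U - R) \log v\,,\\
\log \Phi_{1 - \eta} & \geq (1 - \eta) \left( J G' - (R + m M) \log v \right).
\end{align*}
Each of $\E [R] \log v$, $m M \log v$ and $\log n$ is $O (\varepsilon \ell)$, the first by~\eqref{eq:repeat}.  Averaging over the stages completes the proof.
\end{proof}

Lemma~\ref{lem:cost} would say nothing if the decoder could cover a stage with a few old hands.  The next lemma rules that out, and it is where the encoder's resources enter: an encoder that has examined little of $s$ cannot have found long matches.

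\begin{lemma} \label{lem:novel}
$(1 - o (1))\, L \log d \leq \E [U] \log d + \E [J]\, (A + O (b))$.
\end{lemma}

\begin{proof}
We run the two machines together: whenever the decoder asks for a bit, we run the encoder until it writes one.  The combined machine makes at most $2 t_e n$ probes, and at the start of a stage its state is described by at most $2 M_e$ bits.  Group the stages into \emph{epochs} of $r = \lceil M_e / M \rceil$ stages each, the last possibly shorter, and let
\[p = \min \left( n, \lceil t_e r \ell / \varepsilon \rceil \right) \leq w \log^{O (1)} n\,.\]
An epoch has at most $p$ hands.  Call it \emph{heavy} if, during it, the combined machine probes more than $p$ hands outside it.  If $p = n$ then no epoch is heavy, and otherwise at most $2 \varepsilon n / (r \ell)$ are.  Either way, heavy epochs contain an $O (\varepsilon)$ fraction of the stages.

Fix an epoch and let $Y$ be its contents.  Let $Q$ list the first $p$ hands outside the epoch that the combined machine probes after the epoch starts, padded to length $p$ with freshly dealt hands if necessary.  If we started the machine in a fixed state instead of the true one, answering all its probes from $s$, then given $g$ the resulting list would consist of independently dealt hands and be independent of $Y$.  Write $\E_0$ for expectation under that distribution.  Summing over the possible states and applying Jensen's inequality, for any positive function $F$ we have
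\begin{equation} \label{eq:advice}
\E [\log F (g, Y, Q)] \leq a + \log \E_0 [F (g, Y, Q)]\,,
\end{equation}
where $a = 0$ for the first epoch and $a = 2 M_e$ for the others.  Every epoch but the first follows one with at least $M_e$ hands, so the values of $a$ sum to at most twice the number of hands in $s$.

For a position $i$ of $Y$, let $\nu_i$ be the number of positions with the same key in $Q$ or in earlier hands of $Y$.  Let $\mu = \max (1, 2 p B / v^m)$, so that $\log \mu \leq A + O (b)$.  Under $\E_0$, given $g$, $Q$ and the earlier hands of $Y$, the mean of $\nu_i$ is at most $\mu$, by~\eqref{eq:uniform}.  Take $F = \prod_i (1 + \nu_i / \mu)^{1 / B}$.  By the inequality of arithmetic and geometric means, the factor each hand contributes to $F$ has conditional mean at most 2, so $\log \E_0 [F]$ is at most the number of hands in $Y$.  Summing~\eqref{eq:advice} over the epochs shows that $\log (1 + \nu_i / \mu)$ has mean at most 3 over all the positions of $s$.  Therefore, for a random stage,
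\begin{equation} \label{eq:pointers}
\E \Bigl[ \sum_{\text{openings } i} \log (1 + \nu_i) \Bigr] \leq \E [J] \log \mu + 3 L\,.
\end{equation}

Call a position \emph{cheap} if its epoch is not heavy, it is not the first in its hand, it is seen, no hand is opened at it, and it is not repeated.  If $K$ is the number of cheap positions in a random stage, then
\begin{equation} \label{eq:cheap}
\E [K] \geq L - \E [U] - \E [J] - O (\varepsilon L)\,.
\end{equation}
We now describe $Y$, hand by hand, to someone who knows $g$ and $Q$ and who keeps track of the hands opened in the current stage.  We write $y_{-m}, \ldots, y_0$ in $\lceil (m + 1) \log v \rceil$ bits and then do the following for $i = 1, \ldots, B$, at which point the key of position $i$ is known.
\begin{enumerate}
\item We write a bit saying whether a hand is opened at $i$; in a heavy epoch we always say no.  If we say yes, that hand is in $Q$ or earlier in $Y$, and we identify it with $\lceil \log \nu_i \rceil$ bits.
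\item We write a bit saying whether $i < B$ and position $i + 1$ is cheap.  If not, we write $e_i$ in $\lceil \log d \rceil$ bits.  If so, the stem of position $i + 1$ is known and its key is one of the $f_{i + 1}$ keys with that stem in the hands already opened; we identify it with $\lceil \log f_{i + 1} \rceil$ bits.  In both cases $y_i$ is determined.
\end{enumerate}
The cheap positions in a stage have distinct stems, so over those positions $\sum f_i \leq J B \leq L B$ and, by concavity, $\sum \log f_i \leq L \log (1 + B)$.  By~\eqref{eq:pointers}, the expected length of the description per stage is at most
\[\log N - \E [K] \log d + \E [J] \log \mu + O (L \log B)\,.\]

On the other hand, for fixed $g$ and $Q$ these descriptions are prefix-free.  Suppose the epoch has $r'$ stages and let $D$ be the length of the shortest description of $Y$ in this format.  Kraft's inequality gives $\E_0 [N^{r'} 2^{-D}] \leq 1$, so $\E [D] \geq r' \log N - a$ by~\eqref{eq:advice}.  The expected length per stage is thus at least $\log N - 2 M$, and
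\[\E [K] \log d \leq \E [J] \log \mu + O (L \log B)\,.\]
The lemma follows from this and~\eqref{eq:cheap}, because $\log d = \Theta (b) = \omega (\log B)$.
\end{proof}

\noindent Combining the three lemmas gives our lower bound.

\begin{theorem} \label{thm:lower}
If $0 < h < 1$ is a constant and $G = \omega (\log \log n)$, then there is a distribution on strings of length $n$ with $\E [H_k (s)] \leq h \log \sigma + o (1 / \log n)$ under which every codec with the given resources has
\[\E [|C (s)|] \geq \left( h + (1 - o (1))\, \frac{h (1 - h)\, G}{A + h G} \right) n \log \sigma\,.\]
\end{theorem}

\begin{proof}
The distribution and the error terms do not depend on the codec, so we may fix its random bits.  The bound on $\E [H_k (s)]$ is Lemma~\ref{lem:entropy}.  Let $\rho = (1 - \eta) \max (\E [U] \log v, \E [J]\, G')$.  By Lemma~\ref{lem:novel},
\[(1 - o (1))\, L \log d \leq \frac{\rho}{1 - \eta} \left( \eta + \frac{A + O (b)}{G'} \right)
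= (1 + o (1))\, \rho\, \frac{A + h G}{(1 - h)\, G}\,.\]
By Lemma~\ref{lem:cost}, $\E [c] \geq L \log d + \rho - O (\varepsilon \ell)$, and $L \log d = (1 - O (\varepsilon))\, h \ell \log \sigma$.  Each bit of the encoding is read at most once, so $\E [|C (s)|] \geq \lfloor n / \ell \rfloor\, \E [c]$.  This gives the stated bound apart from a term $O (\varepsilon n)$, which is absorbed because $G / (A + h G) \geq 1 / \log n$.
\end{proof}

\noindent In particular, if $w \leq \sigma^k$ then $A = 0$ and the bound is $(1 - o (1))\, n \log \sigma$.  However small the constant $h$ is, the codec then achieves essentially no compression on these strings.

We now turn to the upper bound, and free all the notation introduced for the hard distribution.  An LZ77 pointer into a window of length $w$ takes $\log w$ bits.  It is well known that pointers can be shortened if the decoder can list the earlier occurrences of the current context (see, e.g.,~\cite{HZ98}), but our decoder has no room for an index.  Instead, the accomplice names only a packet of $t_d$ places, leaving the magician to find the context among them, which saves $\log t_d$ bits.  The accomplice also sends about $M_d$ such hints at once without saying which is for which context, which saves $\log M_d$ bits more on each.  The work lies in keeping these hints unambiguous for every string.

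\begin{theorem} \label{thm:upper}
If $u \leq \sigma^k$ and $A = \omega (\log \log n)$, then there is a codec with a randomized encoder such that, for every string $s$ of length $n$,
\[\E [|C (s)|] \leq \frac{A + G + O (\log \log n)}{A - O (\log \log n)}\; n H_k (s) + O (n / \log n)\,.\]
Up to factors of $\log^{O (1)} n$, its encoder uses time $t_e n$ and memory $M_e$, and its decoder uses time $t_d n$ and memory $M_d$.
\end{theorem}

\begin{proof}
Cut $s$ into $\lceil n / w \rceil$ chunks of length at most $w$.  By~\eqref{eq:Hk}, the sum of $|s'| H_k (s')$ over the chunks $s'$ is at most $n H_k (s)$, so it is enough to encode one chunk with the stated coefficient and an additive term $O (w / \log n)$.  Let $P$ attain the minimum in~\eqref{eq:Hk} for the chunk.  The \emph{information} of a character is its term in that sum, and the information of a substring is the total over its characters.  Let $t = t_d$, $M = M_d$, $B = \lceil \log^2 n \rceil$ and $a = A - 5 \log B$.  Cut the chunk into \emph{strips} of $B$ characters and group them into \emph{batches} of $M$ strips, the last of each possibly being smaller.  Since $M \leq 2^{-A} w$, there are $O (w / (M B))$ batches.

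Call a $k$-tuple \emph{common} in a batch if it occurs there more than $B$ times.  At most $M$ tuples are common in a batch, and we write them with their rows of $P$ in $O (M \log n)$ bits.  We write the first $k$ characters of each strip verbatim and parse the rest from left to right.  If the current context $c$ is common, the next character is a \emph{single}.  Otherwise we form a \emph{phrase}, consisting of a \emph{body} $x$ and one further character, where $x$ is as long as possible subject to its information being at most $a$ and the phrase staying within the strip.  All but at most one of the phrases in a strip have information more than $a$.

The \emph{type} of the phrase is $(c, x)$.  For each context and each length, at most $2^a$ bodies have information at most $a$, so there are at most $T = B 2^a$ types per context.  Also, a batch has at most $B$ phrases with any one context.  The \emph{source} of the phrase is the starting position of the rightmost occurrence of $c x$ in the chunk that lies entirely before the batch.  Its \emph{rivals} are the starting positions, to the right of the source, of occurrences of $c$ that lie entirely before the batch.

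Phrases of a given type can lack a source only in the first batch containing that type, so at most $B T \sigma^k$ phrases lack sources.  If a type appears in two batches, its rivals for the earlier batch lie before that batch's start and its rivals for the later batch do not.  Each occurrence of a context is therefore a rival for at most $B$ phrases of each of at most $T$ types, and there are at most $B T w$ pairs consisting of a phrase and one of its rivals.

Choose a prime $p$ with $w < p \leq 2 w$ and a random nonzero $\xi \in \mathbb{Z}_p$, and write both.  Put position $j$ in \emph{packet} number $\lfloor (\xi j \bmod p) / t \rfloor$.  A packet has at most $t$ positions, which can be listed using $\xi^{-1}$, and two distinct positions share a packet with probability at most $2 t / w$.  For each batch we write the set of packets that contain its phrases' sources.  If the batch has $z$ phrases, then this takes at most
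\[z \log \frac{w}{t M} + O (z + M) = z (A + G) + O (z + M)\]
bits: as in~\cite{Eli74}, we divide the packet numbers into $M$ ranges, write in unary how many are used in each range, and write their offsets within the ranges.

Call a phrase \emph{bad} if it has no source, or if one of its rivals lies in one of the batch's packets without being the source of a phrase in the batch.  A batch has at most $M B$ sources, so the expected number of bad phrases is at most
\[B T \sigma^k + B T w \cdot \frac{2 M B t}{w} \leq 3 B^2 T \sigma^k = 3 w / B^2\,.\]
We flag the bad phrases and write them verbatim, in $O (w / B)$ expected bits.  For any other phrase, every rival in the batch's packets is the source of another phrase in the batch with the same context.  Its own source is thus among the $B$ rightmost occurrences of its context that start in those packets and lie before the batch.  We write its rank among them, its length and its last character, in $O (\log \log n)$ bits.  We write the singles of each strip by arithmetic coding with $P$, using at most their total information plus $O (\log n)$ bits.

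Apart from the cost of the bad phrases' characters and $O (M \log n)$ bits per batch, each single now costs its information and each phrase costs $A + G + O (\log \log n)$ bits.  The number of phrases is at most their total information divided by $a$, plus the number of strips.  This gives the stated length.

The decoder reads the code for a batch into memory and decodes its strips side by side in at most $B$ rounds, advancing each strip by one single or phrase per round.  In each round it sorts the at most $M$ current contexts, reads the $k$-tuples at the at most $M B t$ positions in the batch's packets, ignoring any that do not lie before the batch, and keeps the $B$ rightmost occurrences of each current context.  It can then copy the bodies.  When all the strips are finished it writes the batch.  This takes $M \log^{O (1)} n$ bits of memory and $t M \log^{O (1)} n$ time per batch.

The encoder loads $\lceil M_e / M \rceil$ batches at a time, so it needs at most $\lceil w / M_e \rceil \leq t_e$ loads per chunk.  For each load, one scan of the chunk gives the rows of $P$ for all the contexts in memory, and hence the parse.  A second scan finds the sources, by keeping the latest complete occurrence of each wanted string $c x$ and recording, at the start of each loaded batch, those needed for that batch.  The encoder finds the ranks and the bad phrases by examining the packets as the decoder does.  This takes $M_e \log^{O (1)} n$ bits of memory and $(t_e + t_d)\, w \log^{O (1)} n$ time per chunk.
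\end{proof}

\noindent Since $A + G = \log (w / u)$ when $\sigma^k \leq w$, the last two theorems meet as follows.

\begin{theorem} \label{thm:tight}
Allow codecs to exceed the given resources by polylogarithmic factors, and measure each string's encoding by its expected length.
\begin{enumerate}
\item Suppose $\sigma^k = n^{\alpha + o (1)}$, $u = n^{\beta + o (1)}$ and $w = n^{\gamma + o (1)}$ for constants $\alpha$, $\beta$ and $\gamma$, and let $\lambda$ be a constant.  If $\alpha < \gamma$, then some codec stores every string in $\lambda n H_k (s) + o (n)$ bits if and only if
\[\lambda \geq \max \left( 1, \frac{\gamma - \beta}{\gamma - \alpha} \right).\]
If $\alpha \geq \gamma$ and $\alpha > \beta$, then no codec does so for any $\lambda$.
\item If $G = \omega (\log \log n)$, then the least possible worst-case redundancy is $\Theta (n G / (A + G))$.
\end{enumerate}
\end{theorem}

\begin{proof}
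Polylogarithmic factors in the resources change $A$ and $G$ by only $O (\log \log n)$.  The upper bound in the first part is Theorem~\ref{thm:upper}; if $u > \sigma^k$, we first reduce $t_d$ and $M_d$ so that $\sigma^k / 2 \leq u \leq \sigma^k$.  Uniformly random strings show that $\lambda \geq 1$ is necessary.  If $\alpha > \beta$ then, for every constant $h \in (0, 1)$, Theorem~\ref{thm:lower} gives
\[\lambda \geq 1 + \frac{(1 - h) (\alpha - \beta)}{\max (0, \gamma - \alpha) + h (\alpha - \beta)}\,.\]
As $h \rightarrow 0$ this tends to $(\gamma - \beta) / (\gamma - \alpha)$ if $\alpha < \gamma$, and to infinity otherwise.  In the second part, the lower bound is Theorem~\ref{thm:lower} with $h = 1 / 2$.  For the upper bound we use Theorem~\ref{thm:upper} if $G \leq A$, and otherwise write $s$ verbatim.
\end{proof}

When $k = o (\log n)$ and the encoder is unrestricted, the best coefficient is 1 and the question is the size of the redundancy.  For very light decoders, Theorem~\ref{thm:lower} then gives even the right leading constant.  Consider the version of LZ77 in which each phrase is a flag followed either by one character or by a distance and a length in Elias's delta code~\cite{Eli75}.  Its decoder makes at most $n$ probes and uses $O (\log n)$ bits of memory.  \emph{Bit-optimal} LZ77 uses the parse with the shortest encoding, which Ferragina, Nitto and Venturini~\cite{FNV08} showed how to find efficiently.  The standard analysis (see, e.g.,~\cite{KM99,KVNP19}) loses $k \log \sigma$ bits at the start of each phrase.  We follow it, but recover part of that loss by starting phrases where the string is hard to predict anyway.

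\begin{theorem} \label{thm:lz}
If $k = \omega (\log \log n)$ and $k = o (\log n)$, then on any string with $H_k (s) = h \log \sigma$, bit-optimal LZ77 has redundancy at most
\[\bigl( h (1 - h) + o (1) \bigr)\, \frac{n k \log \sigma}{\log_\sigma n}\,,\]
uniformly in $h$.  For each constant $h \in (0, 1)$, every codec with $u = \sigma^{o (k)}$ has expected redundancy at least $(h (1 - h) - o (1))\, n k \log \sigma / \log_\sigma n$ under the distribution of Theorem~\ref{thm:lower}, whatever its encoder.  In particular, the least worst-case redundancy of such codecs is $(1 / 4 + o (1))\, n k \log \sigma / \log_\sigma n$, and bit-optimal LZ77 achieves it.
\end{theorem}

\begin{proof}
Let $\kappa = k \log \sigma$.  The lower bound is Theorem~\ref{thm:lower} with $w = n$, since then $G = (1 - o (1)) \kappa$ and $A + h G \leq \log n$.

For the upper bound, let $P$ attain the minimum in~\eqref{eq:Hk} for $s$ and define information as before, with the first $k$ characters having none.  Let $B = \lceil \log^2 n \rceil$ and $a = \log n - \kappa - 3 \log B$, so that $a = (1 - o (1)) \log n$ and $a \geq 2 \kappa$ for large $n$.  Write the first $n \bmod k$ characters individually and cut the rest of $s$ into \emph{cells} of length $k$.  If $I_j$ is the information of cell $j$, then $\sum_j I_j = n H_k (s)$.

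Lay half-open intervals of lengths $I_1, I_2, \ldots$ end to end, choose $\theta$ uniformly from $[0, a)$, and mark each cell whose interval meets $\theta + a \mathbb{Z}$.  This marks cell $j$ with probability $\min (1, I_j / a)$.  Also mark every $B$th cell, starting with the first.  Cutting before each marked cell gives $z = O (n / \log n)$ \emph{pieces}, in each of which the unmarked cells have total information at most $a$.  Give a piece $x$ the weight
\[\pi (x) = \frac{1}{B \sigma^k} \prod_{i > k} P (x_i \mid x_{i - k} \cdots x_{i - 1}) \geq \frac{2^{-a}}{B \sigma^k} = \frac{B^2}{n}\,.\]
Pieces have at most $B$ different lengths, so the weights of the distinct pieces sum to at most 1, and there are at most $n / B^2$ distinct pieces.  We write the first instance of each character by character, in $O (n k / B) = O (n / \log n)$ bits in all.

We copy every other piece from its previous instance, at distance $\Delta$ say, using $\log \Delta + O (\log \log n)$ bits.  The distances for the instances of any one piece sum to at most $n$, so $\sum \Delta\, \pi (x) \leq n$ over all the copies.  If there are $z' \leq z$ copies then, by concavity,
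\[\sum \log (\Delta\, \pi (x)) \leq z' \log (n / z') = O (n \log \log n / \log n)\,.\]
Up to a term of this order, the length of the encoding is therefore at most
\[\sum_{\text{pieces } x} \log \frac{1}{\pi (x)} = z \log B + n H_k (s) + \sum_{\text{marked } j} (\kappa - I_j)\,.\]

The cells marked only by the second rule contribute at most $O (n / B)$ to the last sum.  For the others we use the inequality
\[\min (1, I / a)\, (\kappa - I) \leq \frac{h^2 \kappa^2 + (1 - 2 h)\, \kappa I}{a} \qquad (I \geq 0)\,.\]
For $I \leq a$ it holds because the two sides differ by $(I - h \kappa)^2 / a$, and for $I > a$ because $\kappa - I \leq -I / 2 \leq -\kappa I / a$.  There are at most $n / k$ cells and their information sums to $h n \log \sigma$, so the expected contribution of the randomly marked cells is at most $h (1 - h)\, \kappa\, n \log \sigma / a$.  Some $\theta$ does at least this well, and the bit-optimal parse is no longer than the resulting one.  The term $O (n \log \log n / \log n)$ is absorbed because $k = \omega (\log \log n)$.  The last claim follows because $h (1 - h)$ has maximum $1 / 4$, at $h = 1 / 2$.
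\end{proof}

Some restriction on how the decoder reads the encoding is necessary for these lower bounds.  With random access to the encoding, it could consult a table of counts stored there, and an unrestricted encoder could then achieve coefficient 1 for every $\alpha < 1$ with a polylogarithmic decoder.  We have not treated growing alphabets or encoders weaker than their decoders, and our lower bound says nothing when $\sigma^k$ is within a polylogarithmic factor of $u$.  Finally, when $G$ and $A$ are comparable, our bounds determine the best coefficient and the order of the worst-case redundancy, but not the best length for each separate value of $H_k (s)$.

\end{document}
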